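\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[hmargin=3cm,vmargin=3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\Exp}{\mathbb E}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\MI}{MI}
\def\RR{\mathbb R}
\def\cM{\mathcal M}
\def\cE{\mathcal E}
\def\cI{\mathcal I}
\def\cT{\mathcal T}
\def\cB{\mathcal B}
\def\eps{\varepsilon}

\begin{document}

\title[Long-Horizon Minimax Priors]{Long-Horizon Minimax Priors for Sparse Prediction and Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The discrete priors known to be minimax for sparse predictive density estimation under Kullback--Leibler loss change with the prediction horizon. We identify the prior that is optimal at long horizons. Consider a finite list of affine submodels of a regular exponential family, one of which is a point null. Fix the past sample and let the future sample grow. We determine, up to $o(1)$, all vectors of model-wise maximal risks that predictive densities can attain uniformly on compact sets. The least null risk compatible with given bounds on the other models is attained by a spike-and-slab prior that is free of the horizon. It is unique up to scale, is the limit of a monotone recursion, and is proper when the bounds are strictly feasible. For a normal mean in $\RR^d$ with known variance we find the exact order of its tails. They are exponential, except at the extreme bound, where the prior exists if and only if $d\ge3$ and is proper if and only if $d\ge5$. For $d=1$ it is the long-horizon limit of the least favorable sparse priors. It shows that the minimax risk over $s$-sparse normal means in $\RR^n$ is $s\{\log(n/s)+\frac12\log r^{-1}+\frac12+o(1)\}$ when $s\to\infty$, $s/n\to0$ and the future-to-past variance ratio $r$ is $o(1/\log(n/s))$. The attainable risks and an optimal prior are also found for normal variable selection with unknown variance.
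\end{abstract}

\maketitle

\section{Introduction and Main Results}

Predictive density estimation asks for a probability distribution for future data, given past data with the same unknown parameter. In the Gaussian location model the past is $X\sim N_n(\theta,I)$ and the future is an independent $Y\sim N_n(\theta,rI)$. A small variance ratio $r$ means a long horizon, since $Y$ carries the information in $1/r$ replicates of $X$. Put $v=r/(1+r)$. The Kullback--Leibler (KL) risk of a predictive density estimator (\textit{prde}) $\hat p$ is
\[
\rho(\theta,\hat p)=\Exp_\theta\log\frac{p_\theta(Y)}{\hat p(Y|X)}.
\]
The integrated risk under a prior $\pi$ is minimized by the Bayes \textit{prde} $\hat p_\pi(y|x)=\int p_\theta(y)\,\pi(d\theta|x)$. We denote the minimum by $B(\pi)$.

Let $\Theta_0[s]$ be the set of vectors with at most $s$ nonzero coordinates, and $R^*(\Theta_0[s])$ its minimax risk. Mukherjee and Johnstone (2015) showed that $R^*(\Theta_0[s])\sim(1+r)^{-1}s\log(n/s)$ when $r$ is fixed and $s/n\to0$. This value is attained by the bi-grid prior of Mukherjee and Johnstone (2017) and by the clustered prior of Gangopadhyay and Mukherjee (2019), referred to below as MJ17 and GM19. Both priors have a spike at the origin and a discrete slab tuned to $r$. The least favorable prior at a fixed sparsity level is also discrete (Gangopadhyay and Mukherjee, 2021). However, each cluster in GM19 has about $\log(1/r)/(8r)$ atoms for small $r$, and the gaps between atoms close as $r\to0$. This suggests asking whether minimaxity singles out one continuous slab at long horizons.

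For a single model with compact parameter set and no past data, the answer to the analogous question is Jeffreys' prior (Clarke and Barron, 1994). That answer cannot be used here. Jeffreys' prior is typically improper, so its weight relative to a spike is arbitrary. The same difficulty has made the choice of priors for testing and model selection a matter of convention and desiderata since Jeffreys (1961); see Bayarri et al.\ (2012). We show that conditioning on a past sample removes the difficulty. The argument needs only an exponential family, and we present it in that generality.

\medskip
\textit{Main Result.}
Let $p_\theta(x)=\exp\{\theta^\top T(x)-A(\theta)\}$ be a minimal exponential family of densities with respect to a measure $\mu$, with open natural parameter space $\mathcal N$. The entire past sample is $X\sim p_\theta$, and $Y$ consists of $N$ independent replicates of it. Thus $r=1/N$ and $v=1/(N+1)$.

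The models $\cM_0,\dots,\cM_J$ are distinct nonempty intersections of $\mathcal N$ with affine subspaces. Model $j$ has dimension $d_j$, with $d_j\ge1$ for $j\ge1$. The models may be nested or may overlap. Sparse normal means, submodels of a canonical generalized linear model and Gaussian graphical models are examples. On $\cM_j$ let $d\theta$ be Lebesgue measure, $\cI_j$ the Fisher information of $X$, and
\[
w_j(\theta)=\det\{\cI_j(\theta)/(2\pi e)\}^{1/2}.
\]
If $d_j=0$, then $d\theta$ is a unit mass and $w_j=1$.

Say that a sequence of \textit{prde}s $\hat p_N$ \textit{attains} $(\ell_0,\dots,\ell_J)\in\RR^{J+1}$ if, for every $j$ and every compact $C\subset\cM_j$,
\begin{equation}\label{attain}
\limsup_{N\to\infty}\ \sup_{\theta\in C}\Big\{\rho(\theta,\hat p_N)-\frac{d_j}{2}\log v^{-1}\Big\}\le\ell_j .
\end{equation}
We call the quantity in braces the regret. The $\hat p_N$ need not be Bayes, and need not be related for different $N$.

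For a possibly improper prior $\pi$ write
\[
m_\pi(x)=\int p_\theta(x)\,\pi(d\theta),\qquad D(\theta,\pi)=\Exp_\theta\log\frac{p_\theta(X)}{m_\pi(X)}.
\]
Suppose that $\cM_0=\{\theta_0\}$ and put $\pi_0=\delta_{\theta_0}$. Given $\ell=(\ell_1,\dots,\ell_J)$, start at $\pi^{(0)}=\pi_0$ and iterate, without normalizing,
\begin{equation}\label{rec}
\pi^{(k+1)}(d\theta)=\pi_0(d\theta)+\sum_{j=1}^J w_j(\theta)\exp\{-\ell_j-D(\theta,\pi^{(k)})\}\,d\theta\big|_{\cM_j}.
\end{equation}
As $D$ decreases in $\pi$, the iterates increase. Their limit $\pi^\ell$ has a unit spike and slab densities
\begin{equation}\label{fix}
g_j^\ell(\theta)=w_j(\theta)\exp\{-\ell_j-D(\theta,\pi^\ell)\},\qquad\theta\in\cM_j,
\end{equation}
which may be infinite. Define $\Lambda(\ell)=-D(\theta_0,\pi^\ell)\in(0,\infty]$.

\begin{thm}\label{t1}
Let $\cM_0=\{\theta_0\}$ and $\ell\in\RR^J$.
\begin{enumerate}[(a)]
\item The vector $(\ell_0,\ell)$ is attainable if and only if $\ell_0\ge\Lambda(\ell)$. If $\Lambda(\ell)<\infty$, the Bayes \textit{prde} from $\pi^\ell$ attains $(\Lambda(\ell),\ell)$.
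\item If $\Lambda(\ell)<\infty$ and $\hat p_N$ attains $(\Lambda(\ell),\ell)$, then
\[
\Exp_{\theta_0}\|\hat p_N(\cdot|X)-\hat p_{\pi^\ell}(\cdot|X)\|_{\rm TV}\to0 .
\]
Among priors that do not depend on $N$, proper or not, only the multiples of $\pi^\ell$ attain this vector.
\item If $\ell$ is an interior point of $\{\Lambda<\infty\}$, then $\pi^\ell$ has finite mass. Whenever it has finite mass, $(\Lambda(\ell),\ell)$ minimizes $\ell_0'+\sum_{j\ge1}\ell_j'\int g_j^\ell$ over all attainable $(\ell'_0,\dots,\ell'_J)$.
\item Suppose that $X\sim N_n(\theta,I)$, $\theta_0=0$, the models are linear subspaces and $\Lambda(\ell)<\infty$. Then for every real $r>0$ and every $j\ge1$,
\[
\rho(0,\hat p_{\pi^\ell})\le\Lambda(\ell),\qquad
\sup_{\theta\in\cM_j}\rho(\theta,\hat p_{\pi^\ell})\le\frac{d_j}{2}\log v^{-1}+\ell_j+d_jv .
\]
\end{enumerate}
\end{thm}

Part (c) says that the normalized prior minimizes the average of the worst-case regrets, the weights being its own model probabilities.

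Next, consider $X\sim N_d(\theta,I)$ with the two models $\{0\}$ and $\RR^d$. Let $\phi$ be the standard normal density and $P_t$ convolution with $N_d(0,tI)$. Equation \eqref{fix} becomes
\begin{equation}\label{gfix}
g^\ell=e^{-\ell}\,\cT g^\ell,\qquad\text{where }\ \cT g=\exp\{P_1\log(\phi+P_1g)\}.
\end{equation}
Let $M(\ell)=\int g^\ell$ be the prior odds of the slab.

\begin{thm}\label{t2}
In this normal model the following hold.
\begin{enumerate}[(a)]
\item $\Lambda(\ell)<\infty$ if and only if $\ell>0$, or $\ell=0$ and $d\ge3$.
\item Up to positive factors depending only on $d$ and $\ell$,
\[
g^\ell(\theta)\asymp(1+|\theta|)^{1-d}e^{-\sqrt{2\ell}\,|\theta|}\quad(\ell>0),\qquad
g^0(\theta)\asymp(1+|\theta|)^{4-2d}\quad(d\ge3).
\]
\item $M$ is continuous and strictly decreasing on $(0,\infty)$. Its limit $M(0+)=M(0)$ is finite if and only if $d\ge5$. As $\ell\to\infty$, we have $e^{\ell+d/2}g^\ell\to\phi$ in $L^1$ and $\Lambda(\ell)/M(\ell)\to1$.
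\end{enumerate}
\end{thm}

We now return to sparse means. Take $d=1$ and $\eta\in(0,1)$. By Theorem~\ref{t2}, exactly one $\ell>0$ satisfies $M(\ell)=\eta/(1-\eta)$. With this $\ell$ define
\[
\pi_{\sf S}[\eta]=(1-\eta)\pi^\ell,\qquad
\cB(\eta,r)=(1-\eta)\Lambda(\ell)+\eta\big(\ell+\tfrac12\log v^{-1}\big).
\]
The probability measure $\pi_{\sf S}[\eta]$ has mass $1-\eta$ at the origin and does not depend on $r$. Let $\hat p_{\sf S}[\eta]$ be the Bayes \textit{prde} from i.i.d.\ copies of it.

\begin{thm}\label{t3}
\begin{enumerate}[(a)]
\item Let $1\le s<n$, $\eta=s/n$ and $\Delta=\{v\log(e/(\eta v))\}^{1/2}$. If $\Delta\le1/3$, then
\[
n\cB(\eta,r)-10s\Delta-\tfrac12\log(8s)\le R^*(\Theta_0[s])\le\sup_{\theta\in\Theta_0[s]}\rho(\theta,\hat p_{\sf S}[\eta])\le n\cB(\eta,r)+sv .
\]
In particular, if $s\to\infty$, $s/n\to0$ and $r\log(n/s)\to0$, both risks equal
\begin{equation}\label{expand}
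s\big\{\log(n/s)+\tfrac12\log r^{-1}+\tfrac12+o(1)\big\}.
\end{equation}
\item Fix $\eta\in(0,1)$. Suppose that $\pi_r$ maximizes the Bayes risk, up to $o(1)$ as $r\to0$, among probability measures on $\RR$ with mass at least $1-\eta$ at the origin. Then $\pi_r$ converges weakly to $\pi_{\sf S}[\eta]$.
\end{enumerate}
\end{thm}

\textit{Background.}
The Bayes risk $B(\pi)$ is the conditional mutual information of $\theta$ and $Y$ given $X$. Priors that maximize conditional information were studied by Clarke and Yuan (2004), and by Sweeting et al.\ (2006) for large past samples. Komaki (2011) named such maximizers latent information priors and related them to minimax prediction on finite sample spaces. Komaki (2013) proposed them for the normal point null problem, and that paper is closest to ours in purpose.

Equation \eqref{fix} is the stationarity condition that one expects from this literature, and \eqref{rec} resembles the algorithm of Blahut (1972) and Arimoto (1972). Our contribution is the role of the \emph{smallest} solution. On noncompact, overlapping models, it gives the exact limit for all \textit{prde}s, and at strictly feasible bounds it is automatically proper. Minimizing the risk at a point under a bound on the maximal risk goes back to Hodges and Lehmann (1952) and Bickel (1983).

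Training samples also underlie the intrinsic priors of Berger and Pericchi (1996). Bayarri and Garc\'ia-Donato (2008) multiply an objective prior by a chosen function of the divergence from the null. Our first iterate has slabs proportional to $w_j\exp\{-\KL(p_\theta\|p_{\theta_0})\}$, an entropic prior in the sense of Rodr\'iguez (1991). In normal linear models with known variance this is the prior of Zellner (1986) carrying the information of the past sample, as in Kass and Wasserman (1995). For the normal mean, Theorem~\ref{t2} shows that it is the limit of the optimal slab as $\ell\to\infty$, while the later iterates supply exponential tails.

The dimensions three and five are familiar from Brown (1971) and Strawderman (1971). George et al.\ (2006) showed that superharmonicity of the square roots of the marginals is sufficient for predictive minimaxity. Our lower bounds on the tails come from a necessary condition of the same kind. For sparse prediction with fixed $r$, continuous priors have been analyzed by MJ17 and by Zhai and Ro\v{c}kov\'a (2026). First order theory of that kind does not single out a prior, as the different minimax priors of MJ17 and GM19 show.

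\medskip
\textit{Discussion.}
Mixing \textit{prde}s with fixed weights $a_j$ costs at most $\log a_j^{-1}$ relative to the $j$th one. Hence $\{\Lambda<\infty\}$ has nonempty interior whenever each model, taken alone, admits a finite regret. In normal linear models with known variance the flat prior has regret zero (Liang and Barron, 2004), so $\sum_{j\ge1}e^{-\ell_j}<1$ suffices. For $\Theta_0[s]$ this mixing bound has the constant $1$ where \eqref{expand} has $\frac12$.

Mixing also shows that a null point can be added to any list at an arbitrarily small cost on the other models. So Theorem~\ref{t1} determines, up to its boundary, the attainable region of a list with no null point.

Theorem~\ref{t2} contains a phase transition. For $d\le4$, every slab probability $\eta\in(0,1)$ corresponds to an optimal prior with exponential tails. For $d\ge5$ this is so only below $\eta_c=M(0)/\{1+M(0)\}<1$. By Theorem~\ref{t1}(c) and Theorem~\ref{t2}(a), the single prior $\pi^0$, with polynomial tails, minimizes $(1-\eta)\ell_0+\eta\ell_1$ for all $\eta\ge\eta_c$.

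These priors depend on the size of the past sample, which sets their scale. They are not claimed to be minimax at a fixed $r$.

In variable selection the null model usually has unknown parameters. Let $U\subset\RR^n$ be the span of the common covariates. Let $V_1,\dots,V_J$ be distinct nonzero subspaces of $U^\perp$ with $\dim U+\dim V_j<n$, and put $V_0=\{0\}$. Model $j$ is
\[
X\sim N_n(\alpha+\sigma\zeta,\sigma^2I),\qquad\alpha\in U,\quad\sigma>0,\quad\zeta\in V_j .
\]
These models are affine in the natural parameters. Run \eqref{rec} from $\pi_0=d\alpha\,d\sigma/\sigma$ on $\cM_0$. Write $\pi_0=g_0\,d\theta$, and redefine
\[
\Lambda(\ell)=\log\{w_0(\theta)/g_0(\theta)\}-D(\theta,\pi^\ell),\qquad\theta\in\cM_0 .
\]

\begin{thm}\label{t4}
In this regression problem $\Lambda(\ell)$ does not depend on $\theta$, the set $\{\Lambda<\infty\}$ has nonempty interior, and Theorem~\ref{t1}(a) holds. The slab on $\cM_j$ has the form $f_j(\zeta)\,d\zeta\,d\alpha\,d\sigma/\sigma$. If $\ell$ is an interior point of $\{\Lambda<\infty\}$, every $f_j$ is integrable.
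\end{thm}

Thus the standardized effects receive proper priors. We make no uniqueness claim in this case.

\section{Proof Layout}

For a prior $\pi=\sum_{j=0}^Jg_j\,d\theta|_{\cM_j}$, the regret at $\theta\in\cM_j$ is governed at long horizons by
\begin{equation}\label{E}
\cE_j(\theta,\pi)=\log\frac{w_j(\theta)}{g_j(\theta)}-D(\theta,\pi),
\end{equation}
which is unchanged when $\pi$ is multiplied by a constant. Equation \eqref{fix} says that $\cE_j(\cdot,\pi^\ell)=\ell_j$, and this gives attainability. For the converse, we stop the recursion after finitely many steps and truncate it to compact sets. Because the iterates increase, the resulting finite prior has $\cE_j\ge\ell_j$ on each slab. A competitor with regret at most $\ell_j$ there cannot also beat its Bayes rule at the null. Removing the truncation gives $\ell_0\ge\Lambda(\ell)$. The slack in the same inequality gives uniqueness and properness.

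For Theorem~\ref{t2}, a heat semigroup inequality turns the nonlinear equation \eqref{gfix} into the linear inequality $\sqrt{g^\ell}>e^{-\ell/2}P_2\sqrt{g^\ell}$. So $\sqrt{g^\ell}$ dominates a potential of a killed Gaussian random walk. An explicit supersolution gives the matching upper bound. For Theorem~\ref{t3}, we delete a small interval around the origin from the slab and condition the product prior on having exactly $s$ nonzero coordinates. Theorem~\ref{t4} follows by averaging the converse inequality over the location-scale group, as in the Hunt--Stein theorem. The remaining sections contain the details.

\section{Background and Preliminaries}

Suppose that $\pi$ dominates a nonzero finite measure with compact support in $\mathcal N$. Jensen's inequality gives $m_\pi\ge c\,p_{\bar\theta}$ for some $c>0$ and $\bar\theta\in\mathcal N$, and so
\[
D(\theta,\pi)=\KL(p_\theta\|p_{\bar\theta})-\log c-e^{-A(\theta)}\int e^{\theta^\top T}\log\frac{m_\pi}{c\,p_{\bar\theta}}\,d\mu .
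\]
The last integral is nonnegative and convex in $\theta$. We use three consequences.
\begin{enumerate}[(i)]
\item $D(\cdot,\pi)$ is bounded above on compact sets. By Jensen's inequality it is also at least $-\log\pi(\mathcal N)$.
\item If $\pi_k\uparrow\pi$, then $D(\theta,\pi_k)\downarrow D(\theta,\pi)$. This justifies \eqref{fix}.
\item If $D(\cdot,\pi)$ is finite almost everywhere on $\cM_j$, it is finite and continuous on $\cM_j$.
\end{enumerate}

Let $q_\pi(x,y)=\int p_\theta(x,y)\,\pi(d\theta)$, so that $\hat p_\pi=q_\pi/m_\pi$. When $D(\theta,\pi)$ is finite,
\begin{equation}\label{decomp}
\rho(\theta,\hat p_\pi)=\Exp_\theta\log\frac{p_\theta(X,Y)}{q_\pi(X,Y)}-D(\theta,\pi).
\end{equation}
For a finite measure $\pi$ and any \textit{prde} $\hat p$ we have the standard identity
\begin{equation}\label{excess}
\int\rho(\theta,\hat p)\,\pi(d\theta)=B(\pi)+\int\KL\big(\hat p_\pi(\cdot|x)\,\|\,\hat p(\cdot|x)\big)\,m_\pi(x)\,\mu(dx).
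\end{equation}
We write $\MI$ for mutual information, $H$ for entropy and $\mathrm h$ for differential entropy. The next two lemmas are versions of the expansions of Clarke and Barron (1994). We prove them in the form needed, for priors $\pi=\sum_{j=0}^J g_j\,d\theta|_{\cM_j}$.

\begin{lemma}\label{upper}
Suppose that on $\cM_j$ the density $g_j$ is positive and continuous and $D(\cdot,\pi)$ is finite. Then, uniformly on compact subsets of $\cM_j$,
\[
\rho(\theta,\hat p_\pi)\le\frac{d_j}{2}\log v^{-1}+\cE_j(\theta,\pi)+o(1).
\]
\end{lemma}

\begin{proof}
Bound $q_\pi$ below by the contribution of model $j$. If $d_j=0$, the claim follows at once from \eqref{decomp}, with no error term. Otherwise regard $\cM_j$ as an exponential family in its own right and drop the index $j$.

Fix a compact set and $\eps>0$. There is a $\delta>0$ such that, for $\theta$ in this set and $|\cI(\theta)^{1/2}h|\le\delta$, the point $\theta+h$ lies in the model and
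\[
g(\theta+h)\ge e^{-\eps}g(\theta),\qquad A(\theta+h)-A(\theta)-h^\top\nabla A(\theta)\le\tfrac{1+\eps}{2}h^\top\cI(\theta)h .
\]
Let $\bar T$ be the mean of $T$ over all $N+1$ samples and $\xi=(v\cI)^{-1/2}\{\bar T-\nabla A(\theta)\}$. Substituting $z=(\cI/v)^{1/2}h$ gives
\[
\frac{q_\pi}{p_\theta}\ge\frac{e^{-\eps}g(\theta)v^{d/2}}{(\det\cI)^{1/2}}\int_{|z|\le\delta/\sqrt v}e^{z^\top\xi-(1+\eps)|z|^2/2}\,dz .
\]
The logarithm of the integral is
\[
\frac d2\log\frac{2\pi}{1+\eps}+\frac{|\xi|^2}{2(1+\eps)}-e_v(\xi),
\]
where $e_v(\xi)$ is minus the logarithm of a Gaussian probability of the ball. For $v\le\delta^2$ we have $0\le e_v(\xi)\le C(1+|\xi|^2)$, and $e_v\to0$ uniformly on bounded sets. Also $\Exp_\theta|\xi|^2=d$, and $\Exp_\theta|\xi|^4$ is bounded uniformly in $N$ and on the compact set. Hence $\Exp_\theta e_v(\xi)\to0$ uniformly. Insert these bounds in \eqref{decomp} and let $\eps\to0$.
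\end{proof}

\begin{lemma}\label{lower}
If $\pi\ne0$ and each $g_j$ is bounded with compact support in $\cM_j$, then
\[
B(\pi)\ge\sum_{j=0}^J\int g_j(\theta)\Big\{\frac{d_j}{2}\log v^{-1}+\cE_j(\theta,\pi)\Big\}\,d\theta-o(1).
\]
\end{lemma}

\begin{proof}
By homogeneity assume that $\pi$ is a probability. Then $B(\pi)=\MI(\theta;X,Y)-\int D(\theta,\pi)\,\pi(d\theta)$. Let $S$ be the model index and $a_j=\int g_j$. The components of $\pi$ are mutually singular, so $S$ is almost surely a function of $\theta$. The infinite sample determines $\theta$, and martingale convergence gives $H(S|X,Y)\to0$. Therefore
\[
\MI(\theta;X,Y)=H(S)+\sum_ja_j\MI(\theta;X,Y\mid S=j)-o(1).
\]

Condition on $S=j$ with $d_j\ge1$, and work within that model. The mean parameter $\tau=\nabla A(\theta)$ satisfies $\mathrm h(\tau)=\mathrm h(g_j/a_j)+\Exp\log\det\cI_j$. Choose a continuous symmetric matrix function $\Sigma$, with eigenvalues bounded away from $0$ and $\infty$, such that $\Sigma(\tau)=\cI_j(\theta)$ on the support. Comparison with the density of $N(\bar T,v\Sigma(\bar T))$ gives
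\begin{align*}
\mathrm h(\tau|\bar T)&\le\tfrac12\Exp\log\det\{2\pi v\Sigma(\bar T)\}+\tfrac1{2v}\Exp(\bar T-\tau)^\top\Sigma(\bar T)^{-1}(\bar T-\tau)\\
&=\tfrac12\Exp\log\det(2\pi ev\,\cI_j)+o(1).
\end{align*}
The last step uses $\bar T\to\tau$ in probability and the bounded fourth moment of $(\bar T-\tau)/\sqrt v$. Thus
\[
a_j\MI(\theta;X,Y\mid S=j)\ge a_j\frac{d_j}{2}\log v^{-1}+\int g_j\log\frac{w_j}{g_j}+a_j\log a_j-o(1).
\]
This also holds, trivially, when $d_j=0$. On summing, the terms $a_j\log a_j$ cancel $H(S)$.
\end{proof}

\section{Proof of Theorem~\ref{t1}}

The first two subsections also cover the starting measure $\pi_0$ of Theorem~\ref{t4}. In both cases $\Lambda(\ell)=\cE_0(\theta,\pi^\ell)$ on $\cM_0$.

\subsection{Attainability}\label{s:att}
Let $\Lambda(\ell)<\infty$. Then $m_{\pi^\ell}$ is finite almost everywhere. Since $p_\theta(x)>0$, each $g_j^\ell$ is finite almost everywhere. By \eqref{fix} and (iii), it is positive and continuous and $D(\cdot,\pi^\ell)$ is finite on $\cM_j$. As $\cE_j(\cdot,\pi^\ell)=\ell_j$ for $j\ge1$, Lemma~\ref{upper} shows that $\hat p_{\pi^\ell}$ attains $(\Lambda(\ell),\ell)$.

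\subsection{The converse inequality}
Let $F\subset\cM_0$ be compact with $\pi_0(F)>0$. Let $\pi^F$, with slabs $g_j^F$, be the limit of \eqref{rec} when $\pi_0$ is replaced by its restriction to $F$. For a point null, $F=\{\theta_0\}$ and $\pi^F=\pi^\ell$.

Take compact sets $C_{jk}\uparrow\cM_j$. Run the recursion for $k$ steps from the restricted $\pi_0$, with the $j$th slab restricted to $C_{jk}$ at every step. Call the result $\pi_k$ and its slabs $g_{jk}$. By (i), these slabs are bounded. The sequence $\pi_k$ increases and is dominated by $\pi^F$. By (ii) and induction, its limit dominates every untruncated iterate. Hence $\pi_k\uparrow\pi^F$.

One more step of the truncated recursion can only increase $g_{jk}$. That is,
\[
g_{jk}\le w_j\exp\{-\ell_j-D(\cdot,\pi_k)\},\qquad\text{so}\quad\cE_j(\cdot,\pi_k)\ge\ell_j\ \text{ on }C_{jk}.
\]
Suppose that $\hat p_N$ attains $(\ell'_0,\dots,\ell'_J)$. Combining \eqref{attain}, \eqref{excess} and Lemma~\ref{lower}, we obtain
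\begin{multline}\label{key}
0\le\limsup_{N\to\infty}\int\KL\big(\hat p_{\pi_k}(\cdot|x)\,\|\,\hat p_N(\cdot|x)\big)\,m_{\pi_k}(x)\,\mu(dx)\\
\le\int_F\{\ell_0'-\cE_0(\theta,\pi_k)\}\,\pi_0(d\theta)+\sum_{j\ge1}(\ell_j'-\ell_j)\int g_{jk}.
\end{multline}
If $\ell'_j=\ell_j-\eps$ for all $j\ge1$, with $\eps\ge0$, monotone convergence gives
\begin{equation}\label{key2}
\int_F\cE_0(\theta,\pi^F)\,\pi_0(d\theta)+\eps\sum_{j\ge1}\int g_j^F\le\ell_0'\,\pi_0(F),
\end{equation}
with the convention $0\cdot\infty=0$.

\subsection{Optimality, properness and uniqueness}
For a point null and $\eps=0$, inequality \eqref{key2} reads $\Lambda(\ell)\le\ell_0'$. This completes (a).

If $\ell$ is an interior point, choose $\eps>0$ with $\ell_0'=\Lambda(\ell-\eps\mathbf 1)<\infty$. By (a), inequality \eqref{key2} applies, and it bounds $\sum_j\int g_j^\ell$. Whenever this sum is finite, letting $k\to\infty$ in \eqref{key} gives the second assertion of (c).

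For (b), use \eqref{key} with the vector $(\Lambda(\ell),\ell)$. Its right side is
\[
\delta_k=\Exp_{\theta_0}\log(m_{\pi^\ell}/m_{\pi_k}),
\]
which tends to zero. Since $\pi_k\le\pi^\ell$, we have $\hat p_{\pi^\ell}\ge(m_{\pi_k}/m_{\pi^\ell})\hat p_{\pi_k}$. The total variation distance between these two \textit{prde}s is therefore at most $\log(m_{\pi^\ell}/m_{\pi_k})$. Using $m_{\pi_k}\ge p_{\theta_0}$ and Pinsker's inequality,
\[
\limsup_{N\to\infty}\Exp_{\theta_0}\|\hat p_N(\cdot|X)-\hat p_{\pi^\ell}(\cdot|X)\|_{\rm TV}\le(\delta_k/2)^{1/2}+\delta_k .
\]
Now let $k\to\infty$.

If $\hat p_N=\hat p_\pi$ for a fixed prior $\pi$, this distance is nondecreasing in $N$, and so vanishes for all $N$. For almost every $x$, the two posteriors then give the same law to the infinite future. That sequence determines $\theta$, so the posteriors coincide. Dividing by $p_\theta(x)$ gives $\pi\propto\pi^\ell$.

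\subsection{Uniform risk bounds in the Gaussian model}
By sufficiency, the first term of \eqref{decomp} is the analogue of $D(\theta,\pi)$ for one observation $W\sim N_n(\theta,vI)$. This holds for every real $r>0$. At the origin the term is at most zero because of the unit spike, which proves the first bound in (d).

The function $\log m_{\pi^\ell}(x)+|x|^2/2$ is a log-Laplace transform, and hence convex. Averaging over $X$ in \eqref{fix} shows that
\begin{equation}\label{convex}
\log g_j^\ell(\theta)+|\theta|^2/2\quad\text{is convex on }\cM_j .
\end{equation}
For $\theta\in\cM_j$, keep only the $j$th slab in the marginal of $W$. The coordinates orthogonal to $\cM_j$ cancel. With $P_t$ acting on $\cM_j$, the first term of \eqref{decomp} is at most
\[
-\tfrac{d_j}{2}\log(2\pi ev)-P_v\log P_vg_j^\ell(\theta).
\]
By Jensen's inequality and \eqref{convex}, $P_v\log P_vg_j^\ell\ge P_{2v}\log g_j^\ell\ge\log g_j^\ell-d_jv$. Since $w_j=(2\pi e)^{-d_j/2}$ and $\cE_j=\ell_j$, the second bound follows.\qed

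\section{Proof of Theorem~\ref{t2}}

In this section $\Delta$ denotes the Laplacian. The map $\cT$ is increasing, and $g^\ell$ is obtained by iterating $e^{-\ell}\cT$ from zero. So every nonnegative $\bar g$ with $\bar g\ge e^{-\ell}\cT\bar g$ dominates $g^\ell$.

\subsection{Lower bounds}
The following inequality is a dual form of an entropic transportation inequality; compare Conforti and Ripani (2020) and Bai et al.\ (2020). We give a direct proof by semigroup interpolation.

\begin{lemma}\label{heat}
For every positive continuous $f$ on $\RR^d$, we have $P_1\log P_1(f^2)\ge2\log P_2f$.
\end{lemma}

\begin{proof}
First let $f$ be bounded and bounded away from zero. For $0\le t\le1$ put $\psi=P_{2(1-t)}f$, $m=P_t(\psi^2)$ and $G(t)=P_t\log m$. Then $G$ is continuous on $[0,1]$. On $(0,1)$,
\[
\partial_tm=\tfrac12\Delta m-2P_t(\psi\Delta\psi),\qquad\Delta m=2P_t(\psi\Delta\psi+|\nabla\psi|^2),\qquad\nabla m=2P_t(\psi\nabla\psi).
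\]
Therefore
\[
G'(t)=P_t\Big\{\tfrac12\Delta\log m+\frac{\partial_tm}{m}\Big\}=2P_t\Big\{\frac{P_t|\nabla\psi|^2}{m}-\frac{|P_t(\psi\nabla\psi)|^2}{m^2}\Big\}\ge0
\]
by the Cauchy--Schwarz inequality. The claim is $G(1)\ge G(0)$. In general, apply this to $\min(f,Q)+\eps$, let $\eps\downarrow0$, and then let $Q\uparrow\infty$.
\end{proof}

Suppose that $\Lambda(\ell)<\infty$ and write $g=g^\ell$. By Section~\ref{s:att}, $g$ is finite, positive and continuous. As $\phi>0$, Lemma~\ref{heat} gives $\cT g>(P_2\sqrt g)^2$. Hence $f=\sqrt g-e^{-\ell/2}P_2\sqrt g$ is strictly positive. Iterate this identity and keep only the integral of $f$ over the unit ball. With $t=1+|\theta|$, we get
\begin{equation}\label{green}
\sqrt{g(\theta)}\ge\sum_{k\ge1}e^{-k\ell/2}P_{2k}f(\theta)\ge c\sum_{k\ge1}k^{-d/2}\exp\Big(-\frac{k\ell}{2}-\frac{t^2}{4k}\Big).
\end{equation}
The series diverges if $\ell<0$, or if $\ell=0$ and $d\le2$. This proves necessity in (a).

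If $\ell=0$ and $d\ge3$, the terms with $k\ge t^2$ give $\sqrt g\ge ct^{2-d}$. If $\ell>0$, put $b=\sqrt{2\ell}$ and note that
\[
\frac{k\ell}{2}+\frac{t^2}{4k}=\frac{bt}{2}+\frac{(kb-t)^2}{4k}.
\]
At least $\sqrt t/2$ integers $k$ lie in $[t/b,\,t/b+\sqrt t\,]$, and for these the last term is at most $b^3/4$. So \eqref{green} gives $\sqrt g\ge ct^{(1-d)/2}e^{-bt/2}$. These are the lower bounds in (b).

\subsection{Upper bounds}
Let $b=\sqrt{2\ell}$. If $\ell>0$, set $(a,\kappa)=(d-1,1)$. If $\ell=0$ and $d\ge3$, set $(a,\kappa)=(2d-4,2)$. For $L\ge1$ define
\[
\omega(x)=(L^2+|x|^2)^{1/2},\qquad u=-b\omega-a\log\omega .
\]

\begin{lemma}\label{super}
For $L$ large enough, $P_1\log P_1e^u\le u+\ell-\omega^{-2\kappa}$ on $\RR^d$.
\end{lemma}

\begin{proof}
All constants in this proof are independent of $x$ and $L$. We have
\begin{equation}\label{der}
|\nabla^ku|\le C\omega^{2-\kappa-k}\quad(1\le k\le4),\qquad\omega(x)\le(1+|z|)\,\omega(x+z).
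\end{equation}
Let $R(z)=u(x+z)-u(x)-z^\top\nabla u(x)$ and let $Z$ be standard normal. Completing the square,
\[
\log P_1e^u(x)=u+\tfrac12|\nabla u|^2+\log\Exp e^{R(Z+\nabla u)} .
\]
By \eqref{der}, $|R(z)|\le C\min\{|z|,\,\omega^{-\kappa}(1+|z|)^4\}$. Since $e^R\le1+R+R^2e^{|R|}$, the last term is at most $\Exp R(Z+\nabla u)+C\omega^{-2\kappa}$.

Expand $R$ to third order. The quadratic part has mean $\frac12\Delta u+\frac12\nabla u^\top\nabla^2u\,\nabla u$. Convexity of $\omega$ gives $\nabla u^\top\nabla^2u\,\nabla u\le C\omega^{-2}|\nabla u|^2\le C\omega^{-2\kappa}$. The cubic part has mean $O(|\nabla^3u|\,|\nabla u|)=O(\omega^{-2\kappa})$, since odd moments of $Z$ vanish. The remainder has mean $O(\omega^{-2-\kappa})=O(\omega^{-2\kappa})$. Thus
\[
\log P_1e^u\le u+\tfrac12\Delta u+\tfrac12|\nabla u|^2+C\omega^{-2\kappa}.
\]

Now apply $P_1$. By \eqref{der}, $P_1u=u+\frac12\Delta u+O(\omega^{-2\kappa})$ and $P_1\omega^{-2\kappa}\le C\omega^{-2\kappa}$. The second derivatives of $\Delta u$ and $|\nabla u|^2$ are $O(\omega^{-2\kappa})$, so $P_1$ changes these functions by $O(\omega^{-2\kappa})$. Hence
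\[
P_1\log P_1e^u\le u+\Delta u+\tfrac12|\nabla u|^2+C\omega^{-2\kappa}.
\]

If $\ell>0$, then
\[
\Delta u\le-\frac{b(d-1)}{\omega}+\frac{C}{\omega^2},\qquad|\nabla u|^2=\Big(b+\frac{d-1}{\omega}\Big)^2\Big(1-\frac{L^2}{\omega^2}\Big).
\]
The terms in $\omega^{-1}$ cancel, and $\Delta u+\frac12|\nabla u|^2\le\ell-(\ell L^2-C)\omega^{-2}$. If $\ell=0$, direct differentiation gives $\Delta u+\frac12|\nabla u|^2=-adL^2\omega^{-4}$. In both cases a large $L$ proves the claim.
\end{proof}

Fix such an $L$. By Jensen's inequality, $P_1e^u\ge e^{P_1u}\ge e^{-C(1+|x|)}$. So $P_1(\phi/P_1e^u)$ has Gaussian decay, and is at most $Q\omega^{-2\kappa}$ for some constant $Q$. Then
\[
\log\cT(Qe^u)\le\log Q+P_1\log P_1e^u+Q^{-1}P_1(\phi/P_1e^u)\le\log Q+u+\ell .
\]
Therefore $g^\ell\le Qe^u$. This gives the upper bounds in (b). It also shows that $g^\ell$ is bounded, so $\Lambda(\ell)<\infty$, which completes (a).

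\subsection{The mass of the slab}
Sums and integrals of log-convex functions are log-convex. By induction, each nonzero iterate of $e^{-\ell}\cT$ is pointwise log-convex in $\ell$. So $M$ is convex. It is finite on $(0,\infty)$ by (b), and hence continuous there. Monotonicity of $\cT$ gives $g^{\ell+\delta}\le e^{-\delta}g^\ell$ for $\delta>0$, so $M$ is strictly decreasing.

As $\ell\downarrow0$, the functions $g^\ell$ increase to a fixed point of $\cT$ that is at most $g^0$. By minimality it equals $g^0$, so $M(0+)=M(0)$. For $d\ge3$, part (b) shows that $M(0)<\infty$ exactly when $2d-4>d$. For $d\le2$ we have $M(0)=\infty$, by (a) and the Jensen bound $\Lambda\le\log(1+M)$.

As $\ell\to\infty$, we have $g^\ell\le e^{1-\ell}g^1\to0$. So $e^\ell g^\ell=\cT g^\ell$ decreases to $\cT0=e^{-d/2}\phi$, pointwise and, by domination, in $L^1$. In particular $e^\ell M(\ell)\to e^{-d/2}$. Finally, $g^\ell\ge e^{-\ell-d/2}\phi$ gives
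\[
\int\phi\,\log\big(1+e^{-\ell-d/2}P_1\phi/\phi\big)\le\Lambda(\ell)\le M(\ell).
\]
Multiply by $e^\ell$ and apply Fatou's lemma to obtain $\Lambda/M\to1$.\qed

\section{Proof of Theorem~\ref{t3}}

The risk of a product \textit{prde} is additive, and every $\theta\in\Theta_0[s]$ has at least $n-s$ zero coordinates. The upper bound in (a) therefore follows from Theorem~\ref{t1}(d).

\subsection{The univariate Bayes risk}
Let $\bar g=g^\ell/M(\ell)$. By \eqref{convex}, for each $\theta$ there is a $c$ such that $\bar g(\theta+z)\ge\bar g(\theta)e^{cz-z^2/2}$ for all $z$. Integrating in $z$ gives $\bar g\le(2\pi)^{-1/2}$.

Put $a=3\Delta\le1$. Let $\tilde g$ be $\bar g$ conditioned on $|\theta|>a$, and let $\tilde\pi=(1-\eta)\delta_0+\eta\tilde g$. Then
\[
\KL(\tilde g\|\bar g)\le-\log(1-0.8a)\le2a=6\Delta .
\]
Under $\tilde\pi$, let $S=1\{\theta\ne0\}$ and $W\sim N(\theta,v)$. We have $B(\tilde\pi)=\MI(\theta;W)-\MI(\theta;X)$. Adding independent noise increases entropy, so
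\[
\MI(\theta;W)\ge H(S)-H(S|W)+\eta\{\mathrm h(\tilde g)-\tfrac12\log(2\pi ev)\}.
\]
Since $\pi_{\sf S}=\pi_{\sf S}[\eta]$ is a probability, $\MI(\theta;X)\le\int D(\theta,\pi_{\sf S})\,\tilde\pi(d\theta)$. The definition of $\Lambda$ and \eqref{fix} give
\[
D(0,\pi_{\sf S})=-\Lambda(\ell)-\log(1-\eta),\qquad D(\theta,\pi_{\sf S})=-\ell-\tfrac12\log(2\pi e)-\log\{\eta\bar g(\theta)\}.
\]
Use the first formula on the spike and the second on the slab. It follows that
\[
B(\tilde\pi)\ge\cB(\eta,r)-\eta\KL(\tilde g\|\bar g)-H(S|W).
\]

Let $f_0,f_1$ be the densities of $W$ given $S=0,1$. The binary entropy of $p$ is at most $2\sqrt{p(1-p)}$, so $H(S|W)\le2\sqrt\eta\int\sqrt{f_0f_1}$. Split this integral at $|W|=a/2$ and use the Cauchy--Schwarz inequality on each part. This gives
\[
H(S|W)\le4\sqrt\eta\,e^{-a^2/(16v)}\le4\eta\sqrt v\le4\eta\Delta .
\]
Hence
\begin{equation}\label{uni}
B(\tilde\pi)\ge\cB(\eta,r)-10\eta\Delta .
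\end{equation}

\subsection{The multivariate minimax risk}
Let $\Pi$ be the $n$-fold product of $\tilde\pi$. Let $\Pi_s$ be $\Pi$ conditioned on having exactly $s$ nonzero coordinates. The conditioning event has probability
\[
\binom ns\eta^s(1-\eta)^{n-s}\ge\{8n\eta(1-\eta)\}^{-1/2}\ge(8s)^{-1/2}
\]
(Cover and Thomas, 2006, Lemma 17.5.1). Thus $q_{\Pi_s}\le(8s)^{1/2}q_\Pi$. Every coordinate of $\Pi_s$ still has law $\tilde\pi$. By \eqref{excess} and the chain rule,
\[
nB(\tilde\pi)=\int\rho(\theta,\hat p_\Pi)\,\Pi_s(d\theta)\le B(\Pi_s)+\KL(q_{\Pi_s}\|q_\Pi)\le B(\Pi_s)+\tfrac12\log(8s).
\]
As $R^*(\Theta_0[s])\ge B(\Pi_s)$, inequality \eqref{uni} gives the lower bound in (a).

When $\eta\to0$, Theorem~\ref{t2}(c) gives $\ell=\log\eta^{-1}-\frac12+o(1)$ and $(1-\eta)\Lambda/\eta=\Lambda/M\to1$. The conditions of \eqref{expand} also imply $r\to0$, $\Delta\to0$ and $\log(8s)=o(s)$. This proves \eqref{expand}.

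\subsection{Convergence of least favorable priors}
By Theorem~\ref{t1}(d), $\int\rho(\theta,\hat p_{\pi_{\sf S}})\,\pi_r(d\theta)\le\cB(\eta,r)+\eta v$. By \eqref{uni}, $B(\pi_r)\ge\cB(\eta,r)-o(1)$. Since $m_{\pi_r}\ge(1-\eta)\phi$, identity \eqref{excess} gives
\[
\int\KL\big(\hat p_{\pi_r}(\cdot|x)\,\|\,\hat p_{\pi_{\sf S}}(\cdot|x)\big)\,\phi(x)\,dx\to0 .
\]
So any sequence $r\to0$ has a subsequence along which the divergence tends to zero at some fixed $x$. Each \textit{prde} is a posterior convolved with $N(0,r)$. Hence $\pi_r(\cdot|x)$ converges weakly to $\pi_{\sf S}(\cdot|x)$.

Pass to a further subsequence along which the bounded numbers $m_{\pi_r}(x)$ converge. Dividing the posteriors by $\phi(x-\theta)$ shows that $\pi_r\to c\,\pi_{\sf S}$ vaguely for some constant $c$. Total mass gives $c\le1$, and the atom at the origin gives $c(1-\eta)\ge1-\eta$. So $c=1$ and the convergence is weak.\qed

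\section{Proof of Theorem~\ref{t4}}

Identify $\cM_0$ with the group of maps $\gamma:x\mapsto a+cx$, where $a\in U$ and $c>0$, and let $\iota$ be its identity. The group acts on each model by $(\alpha,\sigma,\zeta)\mapsto(a+c\alpha,c\sigma,\zeta)$. It preserves the Jeffreys measures $w_j\,d\theta$, satisfies $D(\gamma\theta,\gamma\pi)=D(\theta,\pi)$, and sends $\pi_0$ to a constant multiple of itself. The recursion \eqref{rec} is homogeneous of degree one in its starting measure.

Write the slabs of $\pi^F$ as $f_j^F(\theta,\zeta)\,\pi_0(d\theta)\,d\zeta$, with $\theta=(\alpha,\sigma)\in\cM_0$. The preceding facts give
\begin{equation}\label{equi}
f_j^{\gamma F}(\gamma\theta,\zeta)=f_j^F(\theta,\zeta),\qquad\cE_0(\gamma\theta,\pi^{\gamma F})=\cE_0(\theta,\pi^F)\quad(\theta\in F).
\end{equation}
These identities also hold for $F=\cM_0$. So $\Lambda(\ell)$ is free of $\theta$ and the slabs of $\pi^\ell$ have the stated form. Section~\ref{s:att} gives attainability.

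Now suppose that $(\ell_0',\ell-\eps\mathbf 1)$ is attainable, with $\eps\ge0$. Put
\[
K=\{|\alpha|\le t,\ |\log\sigma|\le t\},\qquad F=\{|\alpha|\le e^{2R},\ |\log\sigma|\le R\}.
\]
The product set $FK$ is compact and satisfies
\[
F\subset FK\subset\{|\alpha|\le e^{2R}+te^R,\ |\log\sigma|\le R+t\}.
\]
Hence $\pi_0(FK)/\pi_0(F)\to1$ as $R\to\infty$ with $t$ fixed.

For $\gamma\in F$ we have $\pi^{FK}\ge\pi^{\gamma K}$, so \eqref{equi} gives
\[
\cE_0(\gamma,\pi^{FK})\ge\cE_0(\iota,\pi^K),\qquad f_j^{FK}(\gamma,\zeta)\ge f_j^K(\iota,\zeta).
\]
Likewise, on all of $FK$ we have $\cE_0(\cdot,\pi^{FK})\ge\inf_K\cE_0(\cdot,\pi^K)>-\infty$, by (i). Apply \eqref{key2} to $FK$, divide by $\pi_0(F)$ and let $R\to\infty$. We obtain
\[
\cE_0(\iota,\pi^K)+\eps\sum_{j\ge1}\int f_j^K(\iota,\zeta)\,d\zeta\le\ell_0' .
\]
As $t\to\infty$, we have $\pi^K\uparrow\pi^\ell$ by (ii). Monotone convergence gives $\Lambda(\ell)+\eps\sum_j\int f_j\le\ell_0'$. Taking $\eps=0$ proves the converse. For interior $\ell$, taking $\eps>0$ small and $\ell'_0=\Lambda(\ell-\eps\mathbf 1)$ proves integrability.

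It remains to show that some vector is attainable. Let $k=\dim U+\dim V_j<n$. On $\cM_j$ alone, take the prior that is flat in the mean vector and in $\log\sigma$. Its marginal is proportional to the residual norm raised to the power $k-n$. So $D=-k\log\sigma+\text{const}$, and the ratio of the Jeffreys measure to this prior is proportional to $\sigma^{-k}$. Thus $\cE_j$ is a finite constant. By Lemma~\ref{upper}, an equal mixture of these $J+1$ Bayes \textit{prde}s attains a finite vector. Hence $\{\Lambda<\infty\}$ is nonempty. As $\Lambda$ is nonincreasing in each coordinate, this set has nonempty interior.\qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Arimoto, S. (1972). An algorithm for computing the capacity of arbitrary discrete memoryless channels. \textit{IEEE Trans. Inform. Theory} 18, 14--20.
\item Bai, Y., Wu, X. and \"Ozg\"ur, A. (2020). Information constrained optimal transport: from Talagrand, to Marton, to Cover. arXiv:2008.10249.
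\item Bayarri, M. J., Berger, J. O., Forte, A. and Garc\'ia-Donato, G. (2012). Criteria for Bayesian model choice with application to variable selection. \textit{Ann. Statist.} 40, 1550--1577.
\item Bayarri, M. J. and Garc\'ia-Donato, G. (2008). Generalization of Jeffreys divergence-based priors for Bayesian hypothesis testing. \textit{J. R. Stat. Soc. B} 70, 981--1003.
\item Berger, J. O. and Pericchi, L. R. (1996). The intrinsic Bayes factor for model selection and prediction. \textit{J. Amer. Statist. Assoc.} 91, 109--122.
\item Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In \textit{Recent Advances in Statistics}, 511--528. Academic Press.
\item Blahut, R. E. (1972). Computation of channel capacity and rate-distortion functions. \textit{IEEE Trans. Inform. Theory} 18, 460--473.
\item Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \textit{Ann. Math. Statist.} 42, 855--903.
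\item Clarke, B. and Barron, A. R. (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. \textit{J. Statist. Plann. Inference} 41, 37--60.
\item Clarke, B. and Yuan, A. (2004). Partial information reference priors: derivation and interpretations. \textit{J. Statist. Plann. Inference} 123, 313--345.
\item Conforti, G. and Ripani, L. (2020). Around the entropic Talagrand inequality. \textit{Bernoulli} 26, 1431--1452.
\item Cover, T. M. and Thomas, J. A. (2006). \textit{Elements of Information Theory}, 2nd ed. Wiley.
\item Gangopadhyay, U. and Mukherjee, G. (2019). Sparse minimax optimality of Bayes predictive density estimates from clustered discrete priors. arXiv:1905.09451.
\item Gangopadhyay, U. and Mukherjee, G. (2021). On discrete priors and sparse minimax optimal predictive densities. \textit{Electron. J. Stat.} 15, 1636--1660.
\item George, E. I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback--Leibler loss. \textit{Ann. Statist.} 34, 78--91.
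\item Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. \textit{Ann. Math. Statist.} 23, 396--407.
\item Jeffreys, H. (1961). \textit{Theory of Probability}, 3rd ed. Oxford University Press.
\item Kass, R. E. and Wasserman, L. (1995). A reference Bayesian test for nested hypotheses and its relationship to the Schwarz criterion. \textit{J. Amer. Statist. Assoc.} 90, 928--934.
\item Komaki, F. (2011). Bayesian predictive densities based on latent information priors. \textit{J. Statist. Plann. Inference} 141, 3705--3715.
\item Komaki, F. (2013). Bayesian testing of a point null hypothesis based on the latent information prior. \textit{Entropy} 15, 4416--4431.
\item Liang, F. and Barron, A. R. (2004). Exact minimax strategies for predictive density estimation, data compression, and model selection. \textit{IEEE Trans. Inform. Theory} 50, 2708--2726.
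\item Mukherjee, G. and Johnstone, I. M. (2015). Exact minimax estimation of the predictive density in sparse Gaussian models. \textit{Ann. Statist.} 43, 937--961.
\item Mukherjee, G. and Johnstone, I. M. (2017). On minimax optimality of sparse Bayes predictive density estimates. arXiv:1707.04380.
\item Rodr\'iguez, C. C. (1991). Entropic priors. Technical report, State University of New York at Albany.
\item Strawderman, W. E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. \textit{Ann. Math. Statist.} 42, 385--388.
\item Sweeting, T. J., Datta, G. S. and Ghosh, M. (2006). Nonsubjective priors via predictive relative entropy regret. \textit{Ann. Statist.} 34, 441--468.
\item Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In \textit{Bayesian Inference and Decision Techniques}, 233--243. North-Holland.
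\item Zhai, P. S. and Ro\v{c}kov\'a, V. (2026). Horseshoe predictive inference. arXiv:2604.16661.
\end{list}}

\end{document}
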